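# DIFFERENTIABLE EXACT PENALTY FUNCTIONS FOR THE CONVEX MULTIOBJECTIVE OPTIMIZATION PROBLEM: AN OBSTRUCTION AND A DIMENSION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask when a constrained convex multiobjective problem can be replaced by a single differentiable unconstrained problem, instead of a sequence of them. Corners of the Pareto front are an obstruction. If there is a corner, then every strongly convex unconstrained problem, in any number of variables, whose front lies within $\varepsilon$ of the original front has condition number at least $c/\varepsilon$ for small $\varepsilon$. For strongly convex objectives with Lipschitz gradients, the quadratic penalty attains this order. We then consider $r\ge2$ such objectives and $m\ge1$ convex inequality constraints in $\mathbb R^k$, with smooth data and linearly independent active gradients. After almost every linear perturbation of the objectives, either there is a corner, or there is an exact penalization which is strongly convex and has Lipschitz gradients. The second case holds for every such problem and almost every perturbation if and only if $k\ge m+2r-3$.

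2020 Mathematics Subject Classification: 90C29, 90C25, 90C31, 65K05.

Keywords and phrases: multiobjective optimization, exact penalty function, condition number, weak efficient solution.

## 1. Introduction

The purpose of a penalty function is to remove constraints. A differentiable exterior penalty does so only in the limit, and the penalized problems become ill-conditioned along the way. For one objective there is a classical remedy. Fletcher [4], Glad and Polak [6], and Di Pillo and Grippo [2] used multiplier functions to build penalties which, under constraint qualifications, are both differentiable and exact.

For several objectives, sequences of penalized problems were studied in [5, 11, 12, 17], and nondifferentiable exact penalties in [10, 18]. Luong and An [13] add the same differentiable term $tP$ to every objective. They show that, as $t\to+\infty$, cluster points of weak efficient solutions of the penalized problems are weak efficient for the original problem. An augmented Lagrangian method for the whole Pareto front is given in [1]. To our knowledge, it has not been determined whether the limit in [13] can be avoided, that is, whether one well-conditioned differentiable problem can reproduce all trade-offs at once.

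We prove the following.

(1) If the Pareto front of a convex problem has a corner (Definition 3.3), then no differentiable convex unconstrained problem has the same front, even with additional variables. Accuracy $\varepsilon$ requires conditioning of order $1/\varepsilon$ (Corollary 3.6). This applies to every linear problem on a polytope whose objectives have no common minimizer, and the method of [13] attains the bound there.

(2) For strongly convex objectives with Lipschitz gradients and any closed convex feasible region, we determine the best smoothness of a common penalty term of accuracy $\varepsilon\ge0$, up to constants (Theorem 3.8). For two objectives without a common minimizer, such terms have the optimal order of conditioning among all strongly convex reformulations (Corollary 3.9).

(3) Suppose in addition that the data are smooth and that the feasible region is given by $m$ convex inequalities with linearly independent active gradients, as specified in (A2) below. Then a corner also excludes nonconvex differentiable exact penalizations (Theorem 3.7). For almost every linear perturbation of the objectives, corners are the only obstruction. They are absent for almost every perturbation when $k\ge m+2r-3$, and they can persist under perturbation in all other dimensions (Theorem 3.12).

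Section 2 fixes the notation and collects the tools. The results are stated and proved in Section 3. Section 4 describes what remains open.

## 2. Preliminaries

Let $D\subset\mathbb R^k$ be nonempty, closed and convex. Let $f=(f_1,\dots,f_r)$, $r\ge2$, have convex differentiable components on $\mathbb R^k$. We consider

$$\mathrm{MOP}(D,f):\qquad \min_{x\in D}f(x).$$

The Jacobian matrix of $f$ is denoted by $f'$, and $\|\cdot\|$ is the Euclidean norm. Put $\Delta=\{\lambda\in\mathbb R^r_+:\sum_i\lambda_i=1\}$ and $f_\lambda=\sum_i\lambda_if_i$. The notation $F_\lambda$ has the same meaning for any map $F$ with $r$ components.

**Definition 2.1.** A point $x\in D$ is a *weak efficient solution* if no $y\in D$ satisfies $f_i(y)<f_i(x)$ for all $i$. The set of these solutions is denoted by $S$.

**Theorem 2.2** ([3]). *A point $x\in D$ belongs to $S$ if and only if it minimizes $f_\lambda$ on $D$ for some $\lambda\in\Delta$.*

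We always assume that each $f_\lambda$, $\lambda\in\Delta$, attains its minimum on $D$. Put

$$v(\lambda)=\min_Df_\lambda,\qquad \Lambda(x)=\{\lambda\in\Delta:f_\lambda(x)=v(\lambda)\}\quad(x\in D).$$

The function $v$ is concave, and each $\Lambda(x)$ is closed and convex. The *upper image*, which is the closure of $f(D)+\mathbb R^r_+$, equals $\{y:\langle\lambda,y\rangle\ge v(\lambda)\ \text{for all }\lambda\in\Delta\}$. We refer to its boundary as the *Pareto front*. Thus $v$ and the front determine each other. For $a,b\in\Delta$, let

$$\delta(a,b)=v\Big(\frac{a+b}2\Big)-\frac{v(a)+v(b)}2\ge0 .$$

This number is zero if and only if $v$ is affine on $[a,b]$.

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We use three standard facts from smooth convex analysis (see, for instance, [14]). If $h$ is $L$-smooth and bounded below, convex or not, then

$$\|\nabla h(z)\|^2\le2L\,(h(z)-\inf h). \tag{2.1}$$

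If $h$ is differentiable and $\sigma$-strongly convex, then

$$h(z)-\min h\le\|\nabla h(z)\|^2/(2\sigma). \tag{2.2}$$

Finally, the conjugate of a finite $(1/L)$-strongly convex function is convex and $L$-smooth.

**Theorem 2.3** (Parametric transversality, [7]). *Let $Y$ be a smooth manifold without boundary. Let $\Theta:\mathbb R^d\times Y\to\mathbb R^e$ be a $C^\infty$ map whose derivative in the first variable is onto everywhere. Then $0$ is a regular value of $\Theta(A,\cdot)$ for almost every $A\in\mathbb R^d$.*

The next two assumptions are used only where stated.

**(A1)** Each $f_i$ is $\sigma$-strongly convex and $\ell$-smooth, where $0<\sigma\le\ell$.

**(A2)** $D=\{x:g_j(x)\le0,\ j=1,\dots,m\}$, where $m\ge1$. All $f_i$ and $g_j$ are $C^\infty$. The $g_j$ are convex and have bounded first and second derivatives. At every $x\in D$, the gradients $\nabla g_j(x)$ with $j\in J(x)=\{j:g_j(x)=0\}$ are linearly independent.

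Under (A1), let $x_\lambda$ be the minimizer of $f_\lambda$ on $D$, and put $\nu_\lambda=-\nabla f_\lambda(x_\lambda)$. This vector is normal to $D$ at $x_\lambda$.

Under (A2), for $x\in D$, put

$$N(x)=\{(\lambda,\mu)\in\mathbb R^r\times\mathbb R^m:\ f'(x)^T\lambda+g'(x)^T\mu=0,\ \ \mu_j=0\text{ for }j\notin J(x)\}.$$

In this linear space, $\lambda$ determines $\mu$. By the Karush–Kuhn–Tucker conditions, a weight $\lambda\in\Delta$ belongs to $\Lambda(x)$ if and only if $(\lambda,\mu)\in N(x)$ for some $\mu\ge0$. Under both assumptions, we denote this multiplier by $\mu_\lambda$.

**Lemma 2.4.** *Under (A1), the maps $\lambda\mapsto x_\lambda$ and $\lambda\mapsto\nu_\lambda$ are Lipschitz, and $S$ is compact. If (A2) also holds, then $\lambda\mapsto\mu_\lambda$ is Lipschitz.*

**Proof.** Adding the variational inequalities for $x_\lambda$ and $x_{\lambda'}$ gives

$$\sigma\|x_\lambda-x_{\lambda'}\|\le\|f'(x_{\lambda'})^T(\lambda-\lambda')\|.$$

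With $\lambda'$ fixed, this shows that $S$ is bounded. The first assertions follow.

Now fix $a\in\Delta$, and put $J=J(x_a)$ and $C(x)=g_J'(x)$. For $\lambda$ near $a$, we have $J(x_\lambda)\subset J$. Hence $\mu_\lambda$ vanishes outside $J$, and

$$(\mu_\lambda)_J=\omega(x_\lambda,\lambda),\qquad \omega(x,\lambda)=-\big(C(x)C(x)^T\big)^{-1}C(x)\nabla f_\lambda(x). \tag{2.3}$$

The map $\omega$ is smooth near $(x_a,a)$. Thus $\mu_\lambda$ is locally Lipschitz on the compact convex set $\Delta$, and so it is Lipschitz. □

## 3. The Multiobjective Optimization Problem and Its Unconstrained Reformulations

We first specify what it means to remove the constraints.

### 3.1. The reformulated problems

**Definition 3.1.** (1) Let $\varepsilon\ge0$. An *$\varepsilon$-reformulation* is a map $F:\mathbb R^n\to\mathbb R^r$, with $n$ arbitrary and with convex differentiable components, such that every $F_\lambda$ attains its minimum and

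$$|\min F_\lambda-v(\lambda)|\le\varepsilon\qquad(\lambda\in\Delta).$$

(2) An *exact penalization* is a differentiable map $F:\mathbb R^k\to\mathbb R^r$, convex or not, such that $\mathrm{MOP}(\mathbb R^k,F)$ has weak efficient set $S$, $F=f$ on $S$, and $\inf F_\lambda\ge v(\lambda)$ for all $\lambda\in\Delta$.

Condition (1) asks only that the two upper images be within distance $\varepsilon$ in the maximum norm. The last requirement in (2) follows from the other two when the sets $\{z:F(z)\le F(x)\}$ are bounded. Indeed, a minimizer of $\sum_iF_i$ on such a set is weak efficient, and therefore lies in $S$.

We measure the conditioning of a reformulation with $L$-smooth components in two ways. The first is $LR^2$, where $R$ is the diameter of a set containing a minimizer of every $F_\lambda$. The second, available when the components are $\sigma_F$-strongly convex, is the condition number $L/\sigma_F$. Both are unchanged when the variables are multiplied by a scalar. Put

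$$\kappa(\varepsilon)=\inf\{L/\sigma_F:\ F\text{ is such an }\varepsilon\text{-reformulation}\},\qquad \inf\varnothing=+\infty .$$

The following routine estimate describes the penalized objectives $f_i^{(t)}=f_i+tP$ of [13].

**Lemma 3.2.** *Let the $f_i$ have Lipschitz gradients. Let $P$ be convex with Lipschitz gradient, with $P=0$ on $D$ and $P\ge\alpha\operatorname{dist}(\cdot,D)^2$ for some $\alpha>0$. Let $t\ge1$.*

(1) *If $D$ is bounded, then $f^{(t)}$ is an $O(1/t)$-reformulation with $LR^2=O(t)$.*

(2) *Under (A1), $f^{(t)}$ is an $O(1/t)$-reformulation with condition number $O(t)$. If moreover $P=\operatorname{dist}(\cdot,D)^2$, then the minimizer $z_\lambda$ of $f^{(t)}_\lambda$ satisfies $\|z_\lambda-x_\lambda\|+\|f^{(t)}(z_\lambda)-f(x_\lambda)\|=O(1/t)$, uniformly in $\lambda$.*

**Proof.** In both cases $S$ is bounded. Let $G$ bound all $\|\nabla f_i\|$ on $S$, and let $x$ minimize $f_\lambda$ on $D$. If $z$ has projection $\pi$ on $D$ and $d=\|z-\pi\|$, then

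$$f_\lambda(z)\ge v(\lambda)+\langle\nabla f_\lambda(x),z-\pi\rangle\ge v(\lambda)-Gd .$$

Hence $f^{(t)}_\lambda(z)\ge v(\lambda)-Gd+\alpha td^2\ge v(\lambda)-G^2/(4\alpha t)$. Also $f_\lambda^{(t)}(x)=v(\lambda)$, and $f_\lambda^{(t)}(z)\le v(\lambda)$ implies $d\le G/(\alpha t)$. Since $L=O(t)$, this proves (1) and the first part of (2).

If $P=\operatorname{dist}(\cdot,D)^2$ and $z=z_\lambda$, then $-\nabla f_\lambda(z)=2t(z-\pi)$ is normal to $D$ at $\pi$. Monotonicity of the normal cone gives $\sigma\|\pi-x_\lambda\|\le\ell d$. Since $d\le G/t$ and $tP(z)\le G^2/t$, the last assertion follows. □

For affine constraints, the lemma also covers $P=\sum_j\max\{0,g_j\}^2$, by Hoffman's error bound [9].

**Definition 3.3.** A point $x\in S$ is a *corner* if some line contains two distinct points of $\Lambda(x)$ and a point of $\Delta\setminus\Lambda(x)$.

For $r=2$, this means that $x$ is optimal for an interval of weights, but not for all weights. The next lemma shows that the existence of a corner depends only on the Pareto front.

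**Lemma 3.4.** *There is a corner if and only if there are segments $[a,b]\subset[p,q]\subset\Delta$ with $a\ne b$ and $\delta(a,b)=0<\delta(p,q)$. If $D$ is a polytope and the $f_i$ are linear with no common minimizer on $D$, then there is a corner.*

**Proof.** Let $x$ be a corner. Label the three collinear weights so that $a,b\in\Lambda(x)$, $p\notin\Lambda(x)$ and $a\in(p,b)$. On $[a,b]$ we have $v(\lambda)=f_\lambda(x)$, while $v(p)<f_p(x)$. Thus $v$ is affine on $[a,b]$ but not on $[p,b]$.

Conversely, given the segments, let $x$ minimize $f_{(a+b)/2}$ on $D$. Since $\delta(a,b)=0$, both $a$ and $b$ lie in $\Lambda(x)$. Since $\delta(p,q)>0$, one of $p,q$ does not.

In the linear case, the sets $\Lambda(x)$ of the finitely many vertices cover $\Delta$. One of them has an interior point relative to $\Delta$, and none equals $\Delta$. That vertex is a corner. □

### 3.2. The lower bound theorems

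In an unconstrained problem, the gradient $\nabla F_\lambda(z)$ is linear in $\lambda$. If it vanishes for two weights, then it vanishes on the line through them. The next theorem makes this quantitative.

**Theorem 3.5.** *Let $[a,b]\subset[p,q]\subset\Delta$ with $a\ne b$, and put $\theta=\|a-b\|/\|p-q\|$. Let $F$ be an $\varepsilon$-reformulation with $L$-smooth components, where $2\varepsilon\le\delta(p,q)$. Then*

$$\theta^2\big(\delta(p,q)-2\varepsilon\big)^2\le8LR^2\big(\delta(a,b)+2\varepsilon\big). \tag{3.1}$$

*If the components are $\sigma_F$-strongly convex, then*

$$\theta^2\big(\delta(p,q)-2\varepsilon\big)\le\frac{4L}{\sigma_F}\big(\delta(a,b)+2\varepsilon\big). \tag{3.2}$$

**Proof.** Put $c=(a+b)/2$, and let $z$ minimize $F_c$. For (3.1), take $z$ in the set of diameter $R$. Write $e(\lambda)=F_\lambda(z)-\min F_\lambda\ge0$. Then

$$\tfrac12\big(e(a)+e(b)\big)=\min F_c-\tfrac12(\min F_a+\min F_b)\le\delta(a,b)+2\varepsilon. \tag{3.3}$$

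Since $\nabla F_a(z)=-\nabla F_b(z)$, inequality (2.1) gives $\|\nabla F_a(z)\|^2\le2L(\delta(a,b)+2\varepsilon)$.

Every $\lambda\in[p,q]$ has the form $c+\tau(a-c)$ with $|\tau|\le2/\theta$, and then $\nabla F_\lambda(z)=\tau\nabla F_a(z)$. Therefore

$$\theta^2\|\nabla F_\lambda(z)\|^2\le8L\big(\delta(a,b)+2\varepsilon\big)\qquad(\lambda\in[p,q]). \tag{3.4}$$

On the other hand, $F_p(z)+F_q(z)\ge2\min F_{(p+q)/2}$, so that

$$\max\{e(p),e(q)\}\ge\delta(p,q)-2\varepsilon. \tag{3.5}$$

By convexity, $e(\lambda)\le R\|\nabla F_\lambda(z)\|$. Together with (3.4) and (3.5), this gives (3.1). Using (2.2) instead gives (3.2). □

**Corollary 3.6.** *Suppose that there is a corner. Then no $0$-reformulation exists. Moreover, there are $c,\varepsilon_0>0$, depending only on the Pareto front, such that for $0<\varepsilon\le\varepsilon_0$ every $\varepsilon$-reformulation with $L$-smooth components has $LR^2\ge c/\varepsilon$, and $\kappa(\varepsilon)\ge c/\varepsilon$. Thus, in both cases of Lemma 3.2, the penalized problems have the optimal order of conditioning.*

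**Proof.** Take the segments of Lemma 3.4. The bounds follow from Theorem 3.5 with $\varepsilon_0=\delta(p,q)/4$.

For a $0$-reformulation, whose gradients need not be Lipschitz, (3.3) gives $e(a)=e(b)=0$. Hence $\nabla F_\lambda(z)=0$ on $[p,q]$. By convexity, $e(p)=e(q)=0$, which contradicts (3.5). □

Convexity cannot simply be omitted here. If $D=\mathbb R^k_+$, then $F(z)=f(z_1^2,\dots,z_k^2)$ has the same front as the original problem. However, it can be omitted when the new variables depend on the weights in a Lipschitz way. By Lemma 2.4, the next theorem covers the original variables $\zeta(\lambda)=x_\lambda$ and the primal-dual variables $\zeta(\lambda)=(x_\lambda,\lambda,\mu_\lambda)$.

**Theorem 3.7.** *Assume (A1) and (A2), and suppose that there is a corner. Let $\zeta:\Delta\to\mathbb R^n$ be Lipschitz, let $F:\mathbb R^n\to\mathbb R^r$ be differentiable, and let $\varepsilon\ge0$. Suppose that for every $\lambda\in\Delta$ there is $z_\lambda$ such that*

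$$\|z_\lambda-\zeta(\lambda)\|\le\varepsilon,\qquad \max_i|F_i(z_\lambda)-f_i(x_\lambda)|\le\varepsilon,\qquad \inf F_\lambda\ge v(\lambda)-\varepsilon .$$

*Then $\varepsilon>0$. In particular, no exact penalization exists. If the components of $F$ are $L$-smooth and $\varepsilon\le\varepsilon_0$, then $L\ge c/\varepsilon$. Here $c,\varepsilon_0>0$ depend only on the problem and on the Lipschitz constant of $\zeta$.*

**Proof.** Let $x$ be a corner. Since $\Lambda(x)$ is closed and convex, there are distinct $a,b\in\Lambda(x)$ such that

$$\lambda(s)=a+s(a-b)\in\Delta\setminus\Lambda(x)\quad\text{for all small }s>0 .$$

The pair $(\lambda(s),\mu_a+s(\mu_a-\mu_b))$ belongs to $N(x)$, so its second part has a negative entry for all small $s>0$. Hence there is $j\in J(x)$ with $(\mu_a)_j=0<(\mu_b)_j$. In the notation of (2.3),

$$\omega_j(x,\lambda(s))=-s(\mu_b)_j,\qquad \omega_j(x_{\lambda(s)},\lambda(s))\ge0 .$$

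As $\omega$ is smooth, $\|x_{\lambda(s)}-x\|\ge c_1s$ for some $c_1>0$. Since $x$ minimizes both $f_a$ and $f_b$ on $D$, strong convexity gives

$$\frac\sigma2\|x_{\lambda(s)}-x\|^2\le f_{\lambda(s)}(x)-f_{\lambda(s)}(x_{\lambda(s)})\le s\big(f_b(x_{\lambda(s)})-v(b)\big).$$

Therefore $f_b(x_{\lambda(s)})-v(b)\ge c_2s$, where $c_2=\sigma c_1^2/2$.

The function $h=F_b-v(b)+\varepsilon$ is nonnegative, and for some constant $c_3$,

$$h(z_a)\le2\varepsilon,\qquad h(z_{\lambda(s)})\ge c_2s,\qquad\|z_{\lambda(s)}-z_a\|\le c_3s+2\varepsilon .$$

If $\varepsilon=0$, then $z_a$ minimizes $h$. Differentiability then gives $h(z_{\lambda(s)})=o(s)$, a contradiction.

If $h$ is $L$-smooth, then $\sqrt h$ is $\sqrt{L/2}$-Lipschitz by (2.1). Taking $s=8\varepsilon/c_2$, we obtain

$$\sqrt{8\varepsilon}-\sqrt{2\varepsilon}\le\sqrt{L/2}\,(8c_3/c_2+2)\,\varepsilon ,$$

which is the required bound. □

By Lemma 3.2(2), the quadratic penalty attains this order as well, with $\zeta(\lambda)=x_\lambda$.

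### 3.3. The existence theorems

We first keep the form used in [13], in which one term $\Phi$ is added to all objectives. We allow $\Phi$ to depend on $f$ and to take either sign. We call $\Phi:\mathbb R^k\to\mathbb R$ an *$\varepsilon$-exact penalty term* if

$$\Phi\le\varepsilon\ \text{ on }S,\qquad f_\lambda+\Phi\ge v(\lambda)-\varepsilon\ \text{ on }\mathbb R^k\quad(\lambda\in\Delta).$$

Under (A1), put $B(\lambda,\lambda')=f_\lambda(x_{\lambda'})-v(\lambda)$. Let $\Gamma(\varepsilon)\in[0,+\infty]$ be the infimum of the numbers $\Gamma\ge0$ such that

$$\|\nu_\lambda-\nu_{\lambda'}\|^2\le\Gamma\,\big(B(\lambda,\lambda')+\varepsilon\big)\qquad(\lambda,\lambda'\in\Delta).$$

**Theorem 3.8.** *Assume (A1), and let $\varepsilon\ge0$.*

(1) *Every $L$-smooth $\varepsilon$-exact penalty term, convex or not, satisfies $\Gamma(\varepsilon)\le30(L+\ell)$.*

(2) *If $\Gamma(\varepsilon)<+\infty$, then there is an $L$-smooth $\varepsilon$-exact penalty term $\Phi$, with $L=2\sigma+2\ell\,\Gamma(\varepsilon)/\sigma$, such that every $f_i+\Phi$ is $(\sigma/2)$-strongly convex.*

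*In particular, an exact penalization $(f_i+\Phi)_i$ with $\nabla\Phi$ Lipschitz exists if and only if $\Gamma(0)<+\infty$.*

**Proof.** Fix $\lambda,\lambda'$, and write $B=B(\lambda,\lambda')$ and $d=x_\lambda-x_{\lambda'}$. We have $B=\langle\nu_\lambda,d\rangle+\rho$, where $\rho$ is the first-order Taylor remainder of $f_\lambda$ at $x_\lambda$, evaluated at $x_{\lambda'}$. Thus

$$\langle\nu_\lambda,d\rangle\ge0,\qquad\frac\sigma2\|d\|^2\le\rho\le\frac\ell2\|d\|^2. \tag{3.6}$$

(1) At $x_{\lambda'}$, both $f_\lambda+\Phi$ and $f_{\lambda'}+\Phi$ exceed their infima by at most $B+2\varepsilon$. Applying (2.1) to both and subtracting the gradients, we get

$$\|\nabla f_\lambda(x_{\lambda'})+\nu_{\lambda'}\|\le4\sqrt{(L+\ell)(B+\varepsilon)} .$$

Applying (2.1) to $f_\lambda+\langle\nu_\lambda,\cdot\rangle$ gives $\|\nabla f_\lambda(x_{\lambda'})+\nu_\lambda\|\le\sqrt{2\ell\rho}\le\sqrt{2\ell B}$. The assertion follows, since $(4+\sqrt2)^2<30$.

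(2) We adapt the convex interpolation formula of Taylor, Hendrickx and Glineur [16]. Put

$$w_\lambda=\nu_\lambda+\frac\sigma2x_\lambda,\qquad E=\langle\nu_\lambda,d\rangle+\frac\sigma4\|d\|^2,\qquad L_0=\sigma+\frac{2\ell\,\Gamma(\varepsilon)}\sigma .$$

By (3.6), $B\le(2\ell/\sigma)E$. Consequently,

$$\|w_\lambda-w_{\lambda'}\|^2\le2\Gamma(\varepsilon)(B+\varepsilon)+2\sigma E\le2L_0(E+\varepsilon). \tag{3.7}$$

The function

$$h(w)=\max_{\lambda'\in\Delta}\Big\{\langle w,x_{\lambda'}\rangle-\frac\sigma4\|x_{\lambda'}\|^2+\frac{\|w-w_{\lambda'}\|^2}{2L_0}\Big\}$$

is finite and $(1/L_0)$-strongly convex. Its conjugate $h^*$ is therefore convex and $L_0$-smooth. Let $\Phi=h^*-\frac\sigma4\|\cdot\|^2$. Then $\Phi$ has the required smoothness, and every $f_i+\Phi$ is $(\sigma/2)$-strongly convex.

From $h(w)\ge\langle w,x_\lambda\rangle-\frac\sigma4\|x_\lambda\|^2$ we get $\Phi(x_\lambda)\le0$. Next, we have the identity

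$$E=\langle w_\lambda,d\rangle-\frac\sigma4\|x_\lambda\|^2+\frac\sigma4\|x_{\lambda'}\|^2 .$$

With (3.7), it gives $h(w_\lambda)\le\langle w_\lambda,x_\lambda\rangle-\frac\sigma4\|x_\lambda\|^2+\varepsilon$. Since $h^*(x)\ge\langle w_\lambda,x\rangle-h(w_\lambda)$, it follows that

$$\Phi(x)\ge\langle\nu_\lambda,x-x_\lambda\rangle-\frac\sigma4\|x-x_\lambda\|^2-\varepsilon .$$

Adding the strong convexity inequality for $f_\lambda$ at $x_\lambda$, we obtain

$$f_\lambda(x)+\Phi(x)\ge v(\lambda)+\frac\sigma4\|x-x_\lambda\|^2-\varepsilon .$$

Thus $\Phi$ is $\varepsilon$-exact. If $\varepsilon=0$, then $\Phi(x_\lambda)=0$ and $x_\lambda$ is the only minimizer of $f_\lambda+\Phi$. The last assertion now follows from (1) and Theorem 2.2. □

For two objectives, separate penalty terms and additional variables do not improve the order of conditioning. We write $\asymp$ for equality up to positive factors which depend only on the problem.

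**Corollary 3.9.** *Assume (A1) and $r=2$, and suppose that $f_1,f_2$ have no common minimizer on $D$. Then, for all sufficiently small $\varepsilon\ge0$,*

$$\kappa(\varepsilon)\ \asymp\ 1+\Gamma(\varepsilon)\ \asymp\ W(\varepsilon):=\sup_{a\ne b}\frac{\|a-b\|^2}{\delta(a,b)+\varepsilon},$$

*where the value $+\infty$ is allowed. In particular, $\kappa(0)<+\infty$ if and only if $v$ is strongly concave on $\Delta$.*

**Proof.** Let $p,q$ be the two ends of $\Delta$. Then $\delta(p,q)>0$, since otherwise a minimizer of $f_1+f_2$ on $D$ would minimize both objectives. For $\varepsilon\le\delta(p,q)/4$, inequality (3.2) gives $W(\varepsilon)\le C\kappa(\varepsilon)$. Theorem 3.8(2) gives $\kappa(\varepsilon)\le C(1+\Gamma(\varepsilon))$.

Finally, evaluating $f_{(a+b)/2}$ at $x_b$ shows that $2\delta(a,b)\le B(a,b)$. Since $\nu_\lambda$ is Lipschitz, $\Gamma(\varepsilon)\le CW(\varepsilon)$. As $W(\varepsilon)\ge2/(\delta(p,q)+\varepsilon)$, we also have $1\le CW(\varepsilon)$. □

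The term in Theorem 3.8 is built from the solution set. We now give a construction from multiplier functions, under a condition which can be checked at each solution separately.

**Definition 3.10.** Assume (A1) and (A2). A point $x\in S$ is *regular* if at least one of the following holds:

(R1) $\dim N(x)=1$;

(R2) $(\mu_\lambda)_j>0$ for all $\lambda\in\Lambda(x)$ and all $j\in J(x)$.

The construction combines the multiplier functions of [4] and [6] with matrix multipliers, as used in vector duality [15]. Formula (3.8) is a truncated vector version of the scalar formula in [2, 6]. The truncation keeps the objectives convex.

**Theorem 3.11.** *Assume (A1) and (A2), and suppose that every point of $S$ is regular. Then there is a $C^\infty$ map $M:\mathbb R^k\to\mathbb R^{r\times m}$ with compact support and with the following property. Fix $\beta>\max_{i,j,x}|M_{ij}(x)|$, and put $\psi(s)=\max_{0\le u\le\beta}(us-u^2/2)$. For all sufficiently large $t$, the functions*

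$$F_i=f_i+\frac1t\sum_{j=1}^m\big[\psi(M_{ij}+tg_j)-\psi(M_{ij})\big],\qquad i=1,\dots,r, \tag{3.8}$$

*form an exact penalization. They are $(\sigma/2)$-strongly convex and have Lipschitz gradients. If (R1) holds throughout $S$, then the same term can be added to all objectives.*

**Proof.** We first construct $M$ so that, for every $x\in S$,

$$M_{ij}(x)\ge0,\qquad M_{ij}(x)g_j(x)=0,\qquad M(x)^T\lambda=\mu_\lambda\quad(\lambda\in\Lambda(x)). \tag{3.9}$$

These conditions are convex in $M(x)$, and $S$ is compact. By a partition of unity, it is enough to construct $M$ near each $\bar x\in S$.

Suppose that (R1) holds at $\bar x$. Consider the least squares problem

$$\min_{\lambda,\mu}\ \|f'(x)^T\lambda+g'(x)^T\mu\|^2+\sum_jg_j(x)^2\mu_j^2+\Big(\sum_i\lambda_i-1\Big)^2. \tag{3.10}$$

At $\bar x$, the kernel of its Hessian consists of the pairs in $N(\bar x)$ with $\sum_i\lambda_i=0$. This kernel is zero, because $N(\bar x)$ is spanned by a pair with $\lambda\in\Delta$. Hence, for $x$ near $\bar x$, problem (3.10) has a unique solution $(\hat\lambda(x),\hat\mu(x))$, which is smooth in $x$. If such an $x$ lies in $S$ and $\lambda\in\Lambda(x)$, then $(\lambda,\mu_\lambda)$ gives the value zero, so it is that solution. Thus $M_{ij}=\hat\mu_j$ satisfies (3.9). This matrix has equal rows, and a partition of unity preserves that property. This accounts for the last assertion of the theorem.

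Suppose that (R2) holds at $\bar x$, and put $J=J(\bar x)$. If $J$ is empty, take $M=0$. Otherwise, we make two observations.

First, all points of $S$ near $\bar x$ have active set $J$. Indeed, if $x_{\lambda_n}\to\bar x$, then a subsequence of $\lambda_n$ tends to a point of $\Lambda(\bar x)$. Along it, the multipliers are eventually positive on $J$, by Lemma 2.4.

Second, every $(\lambda,\mu)\in N(\bar x)$ with $\lambda\in\Delta$ satisfies $\mu_J>0$. If not, move along a segment from a Karush–Kuhn–Tucker pair at $\bar x$ towards $(\lambda,\mu)$, and stop when an entry indexed by $J$ first vanishes. The resulting pair contradicts (R2).

Let $C=g_J'(x)$, and let $\Pi(x)$ be the orthogonal projection onto $\ker C$. For a constant matrix $Z$ with columns indexed by $J$, define

$$M_J(x)=f'(x)\big[-C^T(CC^T)^{-1}+\Pi(x)Z\big],$$

and let the other columns of $M$ be zero. If $f'(x)^T\lambda+C^T\mu_J=0$, then $M_J(x)^T\lambda=\mu_J$, for any $Z$.

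It remains to choose $Z$ so that all entries of $M_J(\bar x)$ are positive. As the $j$-th column of $Z$ varies, the $j$-th column of $M_J(\bar x)$ runs through an affine subspace of $\mathbb R^r$. Suppose that this subspace misses the open positive orthant. By separation, some $\lambda\in\Delta$ is constant and nonpositive on it. Constancy means $\Pi(\bar x)f'(\bar x)^T\lambda=0$, so $(\lambda,\mu)\in N(\bar x)$ for some $\mu$, and the constant value is $\mu_j$. This contradicts the second observation. Hence $Z$ exists, and (3.9) holds near $\bar x$.

We now study (3.8). The derivative $\psi'(s)=\min\{\beta,\max\{0,s\}\}$ is bounded and Lipschitz. With (A2), this shows that each $\nabla F_i$ is Lipschitz. Moreover,

$$\frac1t\psi(M_{ij}+tg_j)=\max_{0\le u\le\beta}\Big\{ug_j+\frac{uM_{ij}-u^2/2}t\Big\}.$$

The functions $ug_j$ are convex and the Hessian of $M_{ij}$ is bounded. Also, $\psi(M_{ij})$ has a Lipschitz gradient and does not depend on $t$. Hence there is $C_0$, independent of $t$, such that $F_i-f_i+\frac{C_0}{2t}\|\cdot\|^2$ is convex. For $t\ge2C_0/\sigma$, each $F_i$ is therefore $(\sigma/2)$-strongly convex.

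Let $x\in S$. For each $j$, either $g_j(x)=0$ and $0\le M_{ij}(x)<\beta$, or $g_j(x)<0$ and $M_{ij}(x)=0$. Evaluating (3.8) in these two cases gives

$$F_i(x)=f_i(x),\qquad\nabla F_i(x)=\nabla f_i(x)+\sum_jM_{ij}(x)\nabla g_j(x).$$

By (3.9), $\nabla F_\lambda(x_\lambda)=0$. Thus $x_\lambda$ is the unique minimizer of $F_\lambda$, and the minimum is $v(\lambda)$. Theorem 2.2 completes the proof. □

If (R1) holds throughout $S$, one can take $M_{ij}=\chi\hat\mu_j$. Here $\chi$ is a smooth cut-off which removes only the points where $\|x\|$ is very large or the Hessian determinant of (3.10) is very small. Once the cut-off levels, $\beta$ and $t$ are fixed, $F(x)$ is computed from the data at $x$ by one least squares solve. The theorem and its proof are also valid for $r=1$, where (R1) always holds.

### 3.4. The threshold theorem

For $A\in\mathbb R^{r\times k}$, put $f^A(x)=f(x)+Ax$. This perturbation preserves (A1) and (A2).

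**Theorem 3.12.** *Let $k,m\ge1$ and $r\ge2$.*

(1) *Assume (A1) and (A2). For almost every $A$, exactly one of the following holds for $\mathrm{MOP}(D,f^A)$:*

(a) *there is an exact penalization of the form (3.8), with strongly convex components and Lipschitz gradients;*

(b) *there is a corner, no exact penalization exists, and $\kappa(\varepsilon)\asymp1/\varepsilon$ as $\varepsilon\to0$.*

(2) *Assume (A1) and (A2). If $k\ge m+2r-3$, then (a) holds for almost every $A$, with the same term added to all objectives.*

(3) *If $k\le m+2r-4$, then there is a problem with quadratic objectives and affine constraints, satisfying (A1) and (A2), for which (b) holds for all $A$ near zero.*

Without constraints, the dimension count in (2) is the known condition $k>2r-4$ for the Jacobian to have rank $r-1$ on the Pareto set after a generic linear perturbation; see [8].

**Proof.** For $J\subset\{1,\dots,m\}$, the set $X_J=\{x\in D:J(x)=J\}$ is empty or a manifold of dimension $k-|J|$. Let $Y_J$ consist of the tuples $(x,\lambda,\mu,\lambda',\mu')$ with

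$$x\in X_J,\quad\mu,\mu'\in\mathbb R^J,\quad\lambda,\lambda'\in\mathbb R^r,\quad\sum_i\lambda_i=1,\quad\sum_i\lambda_i'=0,\quad\|\lambda'\|=1 .$$

No signs are imposed. When nonempty, $Y_J$ is a manifold of dimension $k+|J|+2r-3$. On it, define the map into $\mathbb R^{2k}$

$$\Theta_A=\Big((f'(x)+A)^T\lambda+g_J'(x)^T\mu,\ \ (f'(x)+A)^T\lambda'+g_J'(x)^T\mu'\Big).$$

The vectors $\lambda$ and $\lambda'$ are linearly independent, so the derivative of $\Theta_A$ with respect to $A$ is onto.

Let $I$ be any subset of the coordinates $\lambda_i,\mu_j,\mu_j'$ which does not contain all the $\lambda_i$. Let $Y_{J,I}$ be the submanifold of $Y_J$ on which these coordinates vanish. There are finitely many pairs $(J,I)$. By Theorem 2.3, for almost every $A$, zero is a regular value of $\Theta_A$ on every $Y_{J,I}$. Fix such an $A$, and let $S,\Lambda,N$ refer to $f^A$.

Suppose that $x\in S$ and $\dim N(x)\ge2$, and put $J=J(x)$. Then $N(x)$ contains a nonzero pair $(\lambda',\mu')$ with $\sum_i\lambda_i'=0$. By (A2), $\lambda'\ne0$, so we may normalize $\|\lambda'\|=1$. Hence

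$$(x,\lambda,\mu_\lambda,\lambda',\mu')\ \text{ is a zero of }\Theta_A\text{ in }Y_J\text{ for every }\lambda\in\Lambda(x). \tag{3.11}$$

(1) If all points of $S$ are regular, then (a) holds by Theorem 3.11. Otherwise, there is a zero as in (3.11) with $(\mu_\lambda)_j=0$ for some $j\in J$.

Let $I$ be the set of all coordinates $\lambda_i,\mu_l,\mu_l'$ which vanish at this zero. These coordinates form a submersion on $Y_J$, and $\Theta_A$ is a submersion on their zero set at our point. Thus the joint map, consisting of $\Theta_A$ and the coordinates in $I$, is a submersion there. We can therefore prescribe arbitrary small values of the coordinates in $I$ while keeping $\Theta_A=0$ and staying near our point. The other coordinates keep their signs. This gives a zero $(\tilde x,\tilde\lambda,\tilde\mu,\tilde\lambda',\tilde\mu')$ with

$$\tilde\lambda>0,\qquad\tilde\mu_l>0\ \ (l\in J\setminus\{j\}),\qquad\tilde\mu_j=0,\qquad\tilde\mu'_j\ne0 .$$

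For small $|s|$, the weight $\tilde\lambda+s\tilde\lambda'$ lies in $\Delta$. Its unique multiplier at $\tilde x$ is $\tilde\mu+s\tilde\mu'$, which is nonnegative exactly when $s\tilde\mu_j'\ge0$. So the weight lies in $\Lambda(\tilde x)$ for one sign of $s$ and not for the other. Hence $\tilde x$ is a corner. Now (b) follows from Theorem 3.7, Corollary 3.6 and Lemma 3.2. Clearly, (a) and (b) exclude each other.

(2) If the zero set of $\Theta_A$ in $Y_J$ is nonempty, then it is a manifold of dimension $|J|+2r-3-k$. With each of its points, it contains the line obtained by replacing $(\lambda,\mu)$ with $(\lambda+s\lambda',\mu+s\mu')$. Its dimension is therefore at least one, which forces $k\le m+2r-4$.

So for $k\ge m+2r-3$ all these zero sets are empty. By (3.11), condition (R1) holds throughout $S$, and Theorem 3.11 applies.

(3) Put $m_0=\min\{m,k\}$ and $d=k-m_0$, so that $d\le2(r-2)$. Write $x=(u,y)\in\mathbb R^d\times\mathbb R^{m_0}$. Take $g_j=y_j$ for $j\le m_0$, and the inactive constraints $g_j=y_1-1$ for $j>m_0$.

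Split $u=(u^{(1)},u^{(2)})$ into blocks of dimensions $d_1=\lceil d/2\rceil\le r-2$ and $d_2=\lfloor d/2\rfloor$. Let $T$ be the symmetric matrix which exchanges $u^{(2)}$ with the first $d_2$ coordinates of $u^{(1)}$, and sends the remaining coordinate, if there is one, to zero.

Fix distinct weights $a,p\in\Delta$ with positive entries. They are linearly independent, so we can choose linear maps on $\mathbb R^r$ as follows:

- $U:\mathbb R^r\to\mathbb R^d$ has range $\mathbb R^{d_1}\times\{0\}$, and $Ua=Up=0$;
- $V:\mathbb R^r\to\mathbb R^{m_0}$ satisfies $Vp=-Va=(1,\dots,1)^T$;
- $\eta:\mathbb R^r\to\mathbb R$ satisfies $\eta(a)=0\ne\eta(p)$ and $|\eta(e_i)|\le1/2$ for all unit coordinate vectors $e_i$.

Define

$$f_i(u,y)=\tfrac12\|u\|^2+\tfrac12\|y\|^2+\tfrac12\eta(e_i)\langle Tu,u\rangle+\langle Ue_i,u\rangle+\langle Ve_i,y\rangle .$$

Since $\|T\|\le1$, both (A1) and (A2) hold. Consider the equations

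$$\nabla_uf^A_\lambda(u,0)=0,\qquad\nabla_uf^A_{\bar\lambda}(u,0)=0 \tag{3.12}$$

in the unknowns $(u,\lambda,\bar\lambda)$, where $\sum_i\lambda_i=\sum_i\bar\lambda_i=1$. For $A=0$, the point $(0,a,p)$ is a solution. The derivative there is

$$(h,\xi,\bar\xi)\mapsto\big(h+U\xi,\ \ h+\eta(p)Th+U\bar\xi\big),\qquad\sum_i\xi_i=\sum_i\bar\xi_i=0 .$$

This map is onto. Indeed, the second blocks of its two components are $h^{(2)}$ and $h^{(2)}+\eta(p)(Th)^{(2)}$, and these can be prescribed independently by the choice of $h$. The first blocks can then be prescribed by $\xi$ and $\bar\xi$, because $Ua=0$ implies that $U$ attains its whole range on the hyperplane $\sum_i\xi_i=0$.

By the implicit function theorem, for every small $A$, the system (3.12) has a solution near $(0,a,p)$. If $d=0$, the system is empty, and we take $\lambda=a$ and $\bar\lambda=p$.

At $x=(u,0)$ we obtain pairs $(\lambda,\mu)$ and $(\bar\lambda,\bar\mu)$ in $N(x)$, with $\lambda,\bar\lambda\in\Delta$. On the active set, the entries of $\mu$ are close to $1$ and those of $\bar\mu$ are close to $-1$. Thus the points of $[\lambda,\bar\lambda]$ near $\lambda$ belong to $\Lambda(x)$, while $\bar\lambda$ does not. Hence $x$ is a corner, and (b) follows as in (1). □

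**Example 3.13.** For $1\le\gamma\le2$, let

$$D=\{x\in\mathbb R^2:x_2\ge|x_1|^\gamma\},\qquad f_1=\tfrac12\|x\|^2-2x_1+x_2,\qquad f_2=\tfrac12\|x\|^2+2x_1+x_2 .$$

Every $x_\lambda$ lies on the boundary of $D$. In terms of $s=\lambda_1-\lambda_2\in[-1,1]$, we therefore have

$$v=-\varphi^*(2s),\qquad\varphi(\xi)=|\xi|^\gamma+\tfrac12\xi^2+\tfrac12|\xi|^{2\gamma}.$$

If $\gamma=1$, then $D$ is given by two independent affine constraints, and $v=-\max\{0,|s|-\frac12\}^2$. The origin is a corner. Each scalar problem $\min_Df_\lambda$ has a differentiable exact penalization, by Theorem 3.11 with $r=1$. The problem with both objectives has none, by Theorem 3.7.

If $1<\gamma\le2$, put $\gamma'=\gamma/(\gamma-1)$. On bounded sets, $|\varphi'(\xi)|\asymp|\xi|^{\gamma-1}$ and $\varphi''(\xi)\asymp|\xi|^{\gamma-2}$. Hence $-v''(s)\asymp|s|^{\gamma'-2}$, and the least value of $\delta$ over segments of length $h$ is of order $h^{\gamma'}$. By Corollary 3.9,

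$$\kappa(\varepsilon)\asymp\sup_{0<h\le1}\frac{h^2}{h^{\gamma'}+\varepsilon}\asymp\varepsilon^{1-2/\gamma}.$$

So every exponent between $-1$ and $0$ occurs when (A2) is not required.

## 4. Conclusion

We have studied whether the sequence of penalized problems in [13] can be replaced by one differentiable problem. Under (A1) and (A2), after almost every linear perturbation of the objectives, this is possible exactly when the Pareto front has no corner. When there is a corner, the quadratic penalty already has the best order of conditioning. The two cases are separated by the threshold $k=m+2r-3$: from this dimension on, corners are exceptional, and below it they can be stable.

The lower bounds concern a single problem that serves all weights. They do not restrict methods which treat each weight separately. For $r\ge3$, Theorem 3.8 determines the best common penalty term for every problem satisfying (A1), but we have not determined the order of $\kappa(\varepsilon)$ for every such problem. It remains open whether the best lower bound obtainable from (3.2) always has the right order.
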